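\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\RSet}{\mathcal{R}}
\newcommand{\SSet}{\mathcal{S}}
\newcommand{\Preq}{\mathcal{P}^{\mathrm{req}}}
\newcommand{\Nout}{\mathcal{N}^{+}}

\title{A Coupling Proof of the Cycle Theorem for the\\ Dynamic Defender-Attacker Blotto Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a game in which a defender and an attacker move divisible resources along the edges of a graph, and the defender must never be outnumbered at any node. Shishika, Guan, Dorothy, and Kumar proved that, on a directed cycle with a self-loop at every node, the defender can hold out forever if and only if it can guarantee to survive the first round. We give a short, self-contained proof. It samples one edge from the attacker's move and rotates that edge by the outcome of a fair coin; the distribution of the rotated edge is the defender's reply. The same argument, together with a short converse, determines all strongly connected graphs on which the first round decides the game for all budgets and initial states.
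\end{abstract}

\section{Introduction}
In a Colonel Blotto game, two players divide their resources among several locations, and each location goes to the larger allocation~\cite{gross}. When the resources are robots, a new allocation has to be reached by travel, which is commonly modeled by population dynamics on a graph~\cite{berman}. Shishika et al.~\cite{ddab} joined these two models in the dynamic Defender-Attacker Blotto (dDAB) game. Their main result~\cite[Thm.~3]{ddab} solves the game on a directed cycle with self-loops: a Defender who can guarantee to survive one round can survive all of them.

The shortest earlier proof that we know is the original one. It introduces edge flows for both players and expands, node by node, the amount needed two steps ahead. It then proposes a Defender flow, checks that every node can supply it, and compares the resulting balance with the expansion. Guan et al.~\cite{guan} later treated arbitrary graphs with more machinery: a set-valued dynamic program for an Attacker that stays in one group, and a superposition argument for one that splits.

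In this work, we regard an allocation as the distribution of a \emph{random node}, and a move as the distribution of a \emph{random edge}. On the cycle, the allocation that the Defender needs is described by the Attacker's random node plus a fair bit. Adding the same bit to both ends of an edge gives another edge, and this observation proves the theorem. The balance equations and the supply constraints need no separate verification, because every joint distribution satisfies them with respect to its marginals.

The tool itself is classical. Giving two random walks the same increment is the standard coupling behind the nonnegative curvature of walks on abelian groups~\cite{ollivier,munchsalez}. Translating a formation of guards is also a known strategy in eternal domination on abelian Cayley graphs (see~\cite{goddard} and the discussion in~\cite{carr}). What we add is the application of this coupling to the dDAB game.

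This paper contributes: (i) a proof of the full cycle theorem that uses neither flow calculations nor the polytope geometry of~\cite{ddab}; and (ii) as a by-product, a matching condition that characterizes the strongly connected graphs on which the same winning criterion holds for all budgets and initial states. The proof of (i) consists of Lemma~\ref{lem:req} and Theorem~\ref{thm:cycle}, and it relies on no cited result.

\section{Problem Formulation}
We use the model of~\cite{ddab}. Let $\G=(\V,\E)$ be a strongly connected directed graph with $N\ge2$ nodes, possibly with self-loops. Its adjacency matrix has $[A]_{ij}=1$ if $(j,i)\in\E$, and $[A]_{ij}=0$ otherwise. Node $j$ has the set of out-neighbors $\Nout_j$ and the outdegree $d_j^+=|\Nout_j|$. Inequalities between vectors or matrices are entrywise, and $\e_j$ is the unit vector at node $j$.

The states $\x_t$ of the Defender and $\y_t$ of the Attacker are nonnegative vectors indexed by $\V$, with totals $X>0$ and $Y>0$. A matrix $K$ is \emph{admissible} if each of its columns is a probability vector and $[K]_{ij}=0$ whenever $(j,i)\notin\E$. The \emph{reachable set} of a state $\x$ is
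\begin{equation}
\RSet(\x)=\{K\x \mid K \text{ admissible}\}.
\end{equation}

In each round, the Defender sees $(\x_t,\y_t)$ and selects $\x_{t+1}\in\RSet(\x_t)$. The Attacker sees this choice and selects $\y_{t+1}\in\RSet(\y_t)$. The Attacker wins if it has then \emph{breached} some node $i$, meaning that $[\y_{t+1}]_i>[\x_{t+1}]_i$. The Defender wins if this never happens.

\begin{remark}[Initial time]
We count breaches from $t=1$ on, as the proof in~\cite{ddab} does. If the initial state is also tested, as in the terminal condition of~\cite{ddab}, then $\x_0\ge\y_0$ must be added to the Defender's winning condition, both there and below. The proofs are unaffected.
\end{remark}

\begin{problem}
On a directed cycle with self-loops, from which initial states can the Defender force a win? On which other graphs is the answer the same?
\end{problem}

\section{Terminal States}
We first describe the Defender moves that rule out a breach in the current round.

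\begin{definition}
The required set and the safe set of~\cite{ddab} are
\begin{align}
\Preq(\y)&=\{\x \mid \x\ge\y' \text{ for all } \y'\in\RSet(\y)\},\\
\SSet(\x,\y)&=\RSet(\x)\cap\Preq(\y).
\end{align}
A move $\x_{t+1}$ is called safe if it belongs to $\SSet(\x_t,\y_t)$.
\end{definition}

By definition, a safe move survives the round, and any other move allows an immediate breach. The following observation is~\cite[Lemma~2]{ddab}; we include its proof.

\begin{lemma}\label{lem:req}
We have $\x\in\Preq(\y)$ if and only if $\x\ge A\y$.
\end{lemma}
\begin{proof}
Every admissible $F$ satisfies $F\le A$, so $F\y\le A\y$. Equality is attained in any given coordinate $i$ when all in-neighbors of $i$ send everything to $i$.
\end{proof}

\section{Strategies and Winning Conditions}

\subsection{Cycle Graphs}
Label the nodes of the cycle by the integers modulo $N$, so that the edges are $(i,i)$ and $(i,i+1)$. Then
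\begin{equation}\label{eq:Ay}
[A\y]_i=[\y]_i+[\y]_{i-1}.
\end{equation}

\begin{theorem}[Cycle Graph; Theorem~3 of~\cite{ddab}]\label{thm:cycle}
Let $\G$ be a directed cycle with a self-loop at every node, and let $X\ge 2Y$. The Defender can force a win if and only if $\SSet(\x_0,\y_0)\neq\emptyset$. In that case, it wins by making any safe move in each round.
\end{theorem}

\begin{proof}
If $\SSet(\x_0,\y_0)=\emptyset$, every first move allows a breach. For the converse, it suffices to show that after a safe move and any reply, another safe move exists. By Lemma~\ref{lem:req}, this amounts to the following statement.
\begin{itemize}
\item[(\textbf{C})] If $\x\ge A\y$ and $\y'=F\y$ with $F$ admissible, then $K\x\ge A\y'$ for some admissible $K$.
\end{itemize}

Draw a node $U$ from the distribution $\y/Y$, and then a node $V$ from column $U$ of $F$. Thus $(U,V)$ is an edge, and $V$ has distribution $\y'/Y$. Let $B\in\{0,1\}$ be an independent fair bit, and put
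\begin{equation}\label{eq:coupling}
(W,W')=(U+B,\;V+B).
\end{equation}
This is again an edge, and by~\eqref{eq:Ay} its endpoints have distributions $A\y/(2Y)$ and $A\y'/(2Y)$. Define
\begin{equation}\label{eq:K}
[K]_{ij}=\Pr(W'=i\mid W=j),
\end{equation}
taking any admissible column when $\Pr(W=j)=0$. Then $K$ is admissible, and it maps the distribution of $W$ to that of $W'$. Hence $K\x\ge KA\y=A\y'$.
\end{proof}

\begin{remark}[Budget and horizon]
The proof does not use $X\ge2Y$. Since the entries of $A\y_0$ sum to $2Y$, this inequality is already implied by $\SSet(\x_0,\y_0)\ne\emptyset$. The criterion also holds for every finite horizon $T_f\ge1$, because the Attacker can force a breach either at $t=1$ or not at all.
\end{remark}

\begin{remark}[Relation to the original strategy]
Applied to $A\y$, the matrix~\eqref{eq:K} produces the edge flows proposed in~\cite{ddab}. The saving lies in deriving and verifying the strategy, both of which are done by~\eqref{eq:coupling}.
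\end{remark}

\subsection{General Graphs}
The proof above uses the cycle only to obtain a random edge with the right marginals. The next result, which is not needed for Theorem~\ref{thm:cycle}, shows that this method applies to every graph on which the conclusion holds for all budgets.

\begin{theorem}[Graphs Decided in One Round]\label{thm:general}
For a strongly connected graph $\G$ with $N\ge2$, the following are equivalent.
\begin{itemize}
\item[(a)] For all $X,Y>0$ and all initial states, the Defender can avoid a breach forever if and only if $\SSet(\x_0,\y_0)\ne\emptyset$.
\item[(b)] For every edge $(u,v)$, there is a bijection $\phi_{uv}:\Nout_u\to\Nout_v$ such that $(w,\phi_{uv}(w))\in\E$ for all $w\in\Nout_u$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (b). By connectivity, all nodes have the same outdegree $d$. Repeat the proof of Theorem~\ref{thm:cycle} with the following replacement for~\eqref{eq:coupling}. Given $(U,V)$, draw $W$ uniformly from $\Nout_U$ and put $W'=\phi_{UV}(W)$, which is then uniform on $\Nout_V$. The pair $(W,W')$ is an edge, and its endpoints have distributions $A\y/(dY)$ and $A\y'/(dY)$. So~\eqref{eq:K} gives (C), and (a) follows.

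Assume (a), and fix an edge $(u,v)$. Start the game at $\y_0=\e_u$ and $\x_0=d_u^+\e_u$. By Lemma~\ref{lem:req}, there is exactly one safe move, the even split $\x_1=A\e_u$. By (a), this move wins, so the Defender has a safe move after the reply $\y_1=\e_v$. That is, some admissible $K$ satisfies
\begin{equation}\label{eq:point}
KA\e_u\ge A\e_v .
\end{equation}
Summing the entries gives $d_u^+\ge d_v^+$. This holds for every edge, so strong connectivity forces all outdegrees to agree, and~\eqref{eq:point} is an equality.

It follows that the columns of $K$ indexed by $\Nout_u$ vanish outside the rows indexed by $\Nout_v$, and that the square submatrix on these rows and columns is doubly stochastic. By Birkhoff's theorem~\cite{birkhoff}, every doubly stochastic matrix is a convex combination of permutation matrices. Any permutation with positive weight uses only positive entries of $K$, hence only edges of $\G$, and can serve as $\phi_{uv}$.
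\end{proof}

Condition (b) is a directed analogue of the nonnegative sectional curvature proposed by Ollivier~\cite[Problem~P]{survey}; see also~\cite[Def.~4.1]{munch}. The passage from couplings of neighborhoods to matchings through Birkhoff's theorem is familiar in that literature~\cite{bhattacharya}.

\section{Illustrative Examples}

\subsection{One Round on a Cycle}
Take the nodes $0,1,2,3$ and $\y=[2,1,0,0]^\top$. Suppose that the three Attacker units use the edges $(0,0)$, $(0,1)$, and $(1,2)$, so that $\y'=[1,1,1,0]^\top$. The six equally likely outcomes in~\eqref{eq:coupling} are
\begin{align*}
B=0:&\quad (0,0),\ (0,1),\ (1,2),\\
B=1:&\quad (1,1),\ (1,2),\ (2,3).
\end{align*}
Counting first entries gives $[2,3,1,0]^\top=A\y$, and counting second entries gives $[1,2,2,1]^\top=A\y'$. The Defender sends one unit along each listed edge.

\subsection{Abelian Cayley Graphs}
Let $\V$ be a nontrivial finite abelian group with generating set $D$, and let the edges be $(u,u+s)$ for $s\in D$. The translation $\phi_{uv}(w)=w+v-u$ satisfies (b). The first round therefore decides the game on two-way cycles, toroidal grids, and hypercubes, with self-loops at all nodes or at none.

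\subsection{A Symmetric Graph Where the Criterion Fails}
Consider the Petersen graph with two-way edges and a self-loop at every node. Let $u$ have the three other neighbors $v,a,b$. Since the underlying graph has no cycle of length three or four, $u$ is the only node of $\Nout_v$ that $a$ or $b$ can reach in one step. Thus (b) fails, although the graph is vertex-transitive. From $\y_0=\e_u$ and $\x_0=4\e_u$, the Defender can survive the first round, but the Attacker moves to $v$ and wins the second.

\section{Conclusion}
We proved the cycle theorem for the dDAB game by adding one fair bit to both ends of a random Attacker edge. Replacing the bit by matchings between out-neighborhoods identified all strongly connected graphs on which the first round decides the game for all budgets and initial states.

\paragraph*{Future work}
When (b) fails, the Defender may need a reserve beyond $A\y$. It would be useful to know whether couplings give explicit bounds on this reserve, as a complement to the dynamic program of~\cite{guan}.

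\end{document}
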